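# A note on improving simultaneously on Stein's covariance estimator and the maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariance estimation; Stein's estimator; Entropy loss; Unbiased estimator of risk

## Abstract

Stein's isotonized estimator of a normal covariance matrix usually has much smaller entropy risk than the maximum likelihood estimator (MLE), but it is not uniformly better. Rajaratnam and Vincenzi asked how to keep its risk reductions while dominating the MLE. We determine, up to logarithmic factors, how much must be given up, for $p$ variables and $n\ge 2p$ observations. If $n\le cp^3/\ln^2p$, nothing must be given up: an explicit estimator has strictly smaller risk than both estimators at every covariance matrix. If $n\ge Cp^3$, every estimator exceeds the smaller of the two risks by at least $c/n$ somewhere. For all $n\ge2p$, the MLE can be dominated while exceeding the risk of Stein's estimator by at most $C\ln^2p/n$. Here $c$ and $C$ are absolute constants. The main tool is an exponential bound, uniform in the covariance matrix, on the error of Stein's unbiased estimator of risk.

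## 1. Introduction

The sample covariance matrix overstates the dispersion of the population eigenvalues. The classical remedy is the estimator of Stein (1975, 1986), which approximately minimizes an unbiased estimator of the entropy risk and then restores the order of the eigenvalues by an isotonizing algorithm. Its risk reductions over the MLE are often large (Lin and Perlman, 1985). At some covariance matrices, however, the MLE is better.

Rajaratnam and Vincenzi (2016a) asked for an estimator that dominates the MLE and has risk comparable to that of Stein's estimator. For $p=2$ they constructed four estimators whose unbiased estimator of risk lies everywhere below that of the MLE. In large samples these lose much of Stein's gain near the identity. The authors concluded that such a sacrifice is inherent in their approach, and they left higher dimensions open. Their companion paper (Rajaratnam and Vincenzi, 2016b) studies Stein's estimator itself.

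Many other estimators dominate the MLE (James and Stein, 1961; Haff, 1980; Takemura, 1984; Dey and Srinivasan, 1985), and others are optimal in large-dimensional limits (Ledoit and Wolf, 2018). We know of no published result giving an estimator that is uniformly at least as good as both the MLE and Stein's isotonized estimator. For a normal mean, estimators can be combined through unbiased estimators of risk (George, 1986; Leung and Barron, 2006; Bellec and Zhang, 2021). The oracle inequalities obtained in this way carry an additive remainder.

In this paper we show that the answer depends on how $n$ compares with $p^3$. For $n\ge2p$ we prove the following.

1. If $n\le cp^3/\ln^2p$, an explicit estimator is strictly better than both estimators everywhere (Proposition 3).
2. If $n\ge Cp^3$, every estimator exceeds the smaller of the two risks by at least $c/n$ somewhere (Proposition 4). The order $1/n$ is sharp, uniformly in $p$ (Proposition 2).
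3. In all cases the MLE can be dominated at a cost of at most $C\ln^2p/n$ relative to Stein's estimator (Proposition 3).

The risk of the MLE is of order $p^2/n$. Thus, when $n\ge Cp^3$, the sacrifice needed to dominate it is a fraction between $c/p^2$ and $C\ln^2p/p^2$ of that risk.

The construction uses Stein's unbiased estimator of risk as an estimator of the realized loss, an idea developed for normal means by Bellec and Zhang (2021). We bound its error by a change of variables of the kind introduced for Gaussian measures by Ramer (1974); see also Üstünel and Zakai (2000). Most of the work lies in the bounds on the derivative of the isotonized estimator that this requires.

Section 2 recalls Stein's estimator and states its deterministic properties. Section 3 gives the exponential bound. Section 4 constructs the new estimators, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

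## 2. Stein's covariance estimator

Let $S\sim W_p(\Sigma,n)$ be the matrix of sums of squares and products of $n$ independent $N_p(0,\Sigma)$ vectors. **Throughout, $p\ge2$ and $n\ge2p$.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$. The loss is

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\ln\det(\hat\Sigma\Sigma^{-1})-p,$$

and $R(\hat\Sigma,\Sigma)$ is its expectation.

Write $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$ with $l_1>\dots>l_p$. Put $x_j=\ln l_j$ and $\partial_j=\partial/\partial x_j$. The $k$th *gap* is the interval $(x_{k+1},x_k)$, and its length is $u_k$. For $\hat\Sigma=H\operatorname{diag}(l_j\psi_j)H^t$, Stein's identity reads

$$\mathbb E\operatorname{tr}(\hat\Sigma\Sigma^{-1})=\mathbb E\sum_j(\alpha_j\psi_j+2\partial_j\psi_j),\qquad \alpha_j=n+\sum_{i\ne j}\coth\frac{x_j-x_i}{2}.\tag{1}$$

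It holds when the $\psi_j$ are bounded with bounded continuous derivatives (Stein, 1986), and also for the isotonized estimator (Rajaratnam and Vincenzi, 2016a). The unbiased estimator of risk is

$$F=\sum_j\big(\alpha_j\psi_j+2\partial_j\psi_j-\ln\psi_j-1-\mathbb E\ln\chi^2_{n-j+1}\big).\tag{2}$$

### 2.1. The maximum likelihood estimator

The MLE is $\hat\Sigma^{\rm ml}=S/n$. Since $\sum\alpha_j=np$, its unbiased estimator of risk is constant and equals its risk $R^{\rm ml}$.

### 2.2. Stein's isotonized estimator

For a group $B$ of consecutive indices, put $L_B=\sum_Bl_j$ and $A_B=\sum_B\alpha_j$. Stein's algorithm (Lin and Perlman, 1985) first works upward from $j=p$ and pools any group with $A_B\le0$ with the preceding index. It then pools adjacent groups whose ratios $L_B/A_B$ are out of order. The final ratios are the eigenvalues $\phi_1\ge\dots\ge\phi_p>0$ of $\hat\Sigma^{\rm St}$. We write $R^{\rm St}(\Sigma)$ for its risk and $F^{\rm St}$ for (2).

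A *block* is a maximal group on which $\phi_j$ is constant, and $B(j)$ is the block containing $j$. A gap is *pooled* if it lies within a block and *free* otherwise. Define

$$\beta_j=l_j/\phi_j,\qquad D_k=\sum_{j\le k}(\alpha_j-\beta_j).$$

Then

$$D_k\ge0\ \text{ for all }k,\qquad D_k=0\ \text{ if gap $k$ is free or }k=p.\tag{3}$$

Indeed, after the first stage every proper final segment of a group has a nonpositive sum of $\alpha_j$. Every initial segment therefore has a ratio $A/L$ at least as large as that of its group, and each pooling in the second stage preserves this property.

By (3), $1/\phi_j$ is the isotonic regression of $\alpha_j/l_j$ with weights $l_j$. The max–min formula (Robertson et al., 1988) shows that it is locally Lipschitz on $\{x_1>\dots>x_p\}$. Outside a null set the blocks are locally constant, and derivatives are understood there.

### 2.3. The size of Stein's correction

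Put $g_j=\beta_j-n$ and $\gamma_j=n/\beta_j-1$, so that $\psi_j^{\rm St}=(1+\gamma_j)/n$. Let $N$ be the number of pooled gaps. We measure the correction to the MLE by

$$Q=\frac{|g|^2}{n}+K+N,\qquad K=\sum_{k<p}D_ku_k.$$

With $s(y)=\sinh^{-2}(y/2)$, the proximity of different blocks is measured by

$$\rho_j=\sum_{i\notin B(j)}s(x_i-x_j),\qquad \Theta=\sum_j\frac{\rho_j}{|B(j)|}.$$

Finally, let

$$f=F^{\rm St}-R^{\rm ml},\qquad \Delta=\sum_j\Big[\ln\Big(1+\frac{\gamma_j}2\Big)-\frac12\ln(1+\gamma_j)\Big]\ge0.$$

**Lemma 1.** *The following bounds hold.*

*(a)* $(\sqrt n-\sqrt p)^2\le\beta_j\le(\sqrt n+\sqrt p)^2$. *In particular,* $n/12\le\beta_j\le3n$.

*(b)* $\Theta\le4|g|^2$.

*(c)* $cp^3/n\le Q\le Cp^2$.

*(d)* $n(f+\Delta)\le C\Theta/n-cQ$ *and* $n(|f|+\Delta)\asymp Q$.

Call a gap *small* if its length is at most $r=8\sqrt{p/n}$. Let $\mathcal A$ be the event that at least three gaps are small.

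**Lemma 2.** *Outside $\mathcal A$,*

$$\Theta\le Cn\sqrt{\max(Q,1)}\qquad\text{and}\qquad Q\le C(p^3/n+\ln^2p).$$

**Proofs.** See Appendix A. □

## 3. Accuracy of the unbiased estimator of risk

The error of $f$ as an estimator of the difference of the realized losses is

$$\xi=L(\hat\Sigma^{\rm St},\Sigma)-L(\hat\Sigma^{\rm ml},\Sigma)-f.$$

By Lemma 1(d), the natural scale of $f$ is $Q/n$. The next result shows that $\xi$ is negligible on this scale when $Q$ is large.

**Proposition 1.** *Let $\varepsilon>0$ and $Y=(n|\xi|-\varepsilon Q)_+$. There are constants $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that for all $\Sigma$ and all $M_0\ge0$,*

$$\mathbb E\big[(\mathbf 1\{Y>0\}+Y^2)\,\mathbf 1\{Q\ge M_0\}\big]\le C_\varepsilon e^{-c_\varepsilon\sqrt{M_0}}.$$

**Proof.** See Appendix B. □

By Lemma 1(c), the event $\{Q\ge M_0\}$ is certain for $M_0=cp^3/n$. This is how the ratio $p^3/n$ enters the upper bounds.

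## 4. A class of estimators improving on both Stein's estimator and the MLE

### 4.1. A choice among three estimators

For $0\le v\le1$, let $\hat\Sigma_v=v\hat\Sigma^{\rm St}+(1-v)\hat\Sigma^{\rm ml}$, and let $\mathcal L_v$ be its loss. Then

$$\mathcal L_1-\mathcal L_0=f+\xi,\qquad \mathcal L_{1/2}=\tfrac12(\mathcal L_0+\mathcal L_1)-\Delta.$$

When the first two losses are close, the average is therefore better than both estimators. This suggests the rule

$$\hat v=\begin{cases}1,&f\le-\Delta,\\ 1/2,&-\Delta<f\le\Delta,\\ 0,&f>\Delta.\end{cases}\tag{4}$$

If $i\in\{0,1\}$ and $\hat v\ne i$, each case of (4) gives

$$\mathcal L_{\hat v}-\mathcal L_i\le|\xi|-\tfrac12\max(|f|,\Delta).$$

By Lemma 1(d), there is an absolute $\varepsilon>0$ with $\frac n2\max(|f|,\Delta)\ge2\varepsilon Q$. We fix this $\varepsilon$ in the definition of $Y$ and obtain

$$n(\mathcal L_{\hat v}-\mathcal L_i)\le(Y-\varepsilon Q)\,\mathbf 1\{\hat v\ne i\},\qquad i=0,1.\tag{5}$$

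Proposition 1 with $M_0=cp^3/n$ now yields the following statement.

**Proposition 2.** *Let $n\ge2p$. For every $\Sigma$, the loss of $\hat\Sigma_{\hat v}$ is at most $\min(\mathcal L_0,\mathcal L_1)$ with probability at least $1-Ce^{-c\sqrt{p^3/n}}$. Moreover,*

$$R(\hat\Sigma_{\hat v},\Sigma)\le\min\{R^{\rm St}(\Sigma),R^{\rm ml}\}+\frac Cn\,e^{-c\sqrt{p^3/n}}.$$

### 4.2. Removal of the remainder

We remove the remainder by a small correction of James–Stein type, applied to triples of gaps. Let $p\ge4$. Let "avg" denote the average over three-element subsets $T$ of $\{1,\dots,p-1\}$, and put $|u_T|^2=\sum_{k\in T}u_k^2$. Define

$$a_k=\frac1{27np}\operatorname{avg}\frac{u_k\mathbf 1\{k\in T\}}{r^2+|u_T|^2},\qquad \zeta_j=\sum_{k=j}^{p-1}a_k.$$

Let $\hat\Sigma_v^*$ be the estimator with $\psi_j=(1+v\gamma_j-\zeta_j)/n$. It is positive definite, because $1+v\gamma_j\ge1/3$ and $0\le\zeta_j\le1/(27npr)<1/6$.

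**Lemma 3.** *Let $p\ge4$, and let $v$ be any measurable function of the sample eigenvalues with values in $[0,1]$. Then, for every $\Sigma$,*

$$n\big[R(\hat\Sigma^*_v,\Sigma)-R(\hat\Sigma_v,\Sigma)\big]\le-cp^{-9}\,\mathbb P(\mathcal A)^{1/2}.$$

**Proof.** Apply (1) to $\zeta$, and use $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$. The left side is at most

$$\mathbb E\Big[-\sum_j\zeta_j\Big(\alpha_j-\frac n{1+v\gamma_j}\Big)-2\sum_j\partial_j\zeta_j+9n|\zeta|^2\Big].\tag{6}$$

By convexity, $n/(1+v\gamma_j)\le(1-v)n+v\beta_j$. Hence, by (3),

$$\sum_j\zeta_j\Big(\alpha_j-\frac n{1+v\gamma_j}\Big)\ge\sum_ka_k\Big[(1-v)\sum_{i\le k<j}\coth\frac{x_i-x_j}2+vD_k\Big]\ge0.$$

Let $q=\operatorname{avg}(r^2+|u_T|^2)^{-1}$. Shifting $x_1,\dots,x_k$ together changes only $u_k$, so

$$\sum_j\partial_j\zeta_j=\sum_k\frac{\partial a_k}{\partial u_k}=\frac1{27np}\operatorname{avg}\frac{3r^2+|u_T|^2}{(r^2+|u_T|^2)^2}\ge\frac q{27np}.$$

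The Cauchy–Schwarz inequality gives $|\zeta|^2\le p\zeta_1^2\le3pq/(27np)^2$. Thus (6) is at most $-\mathbb Eq/(27np)$. Let $rU$ be the third smallest of the $u_k$. Keeping only the triple of smallest gaps in $q$, we find that (6) is at most

$$-cp^{-5}\,\mathbb E(1+U)^{-2}.\tag{7}$$

Let $rd$ be the third smallest gap between the logarithms of the eigenvalues of $\Sigma$. Let $\kappa$ be the condition number of $\Sigma^{-1/2}S\Sigma^{-1/2}$. The min–max principle gives $|U-d|\le Z$, where $Z=r^{-1}\ln\kappa$.

With $h(y)=y-1-\ln y$ we have $\ln^2y\le C(h+h^2)$, and so $\ln^2\kappa\le C(\mathcal L_0+\mathcal L_0^2)$. By Bartlett's decomposition, $n\mathcal L_0$ is distributed as

$$\chi^2_{p(p-1)/2}+\sum_jn\,h(\chi^2_{n-j+1}/n).$$

Each term of the last sum has $L^4$ norm at most $Cp$. Hence $\|n\mathcal L_0\|_4\le Cp^2$ and $\|Z\|_4\le Cp$. Markov's and Jensen's inequalities now give

$$\mathbb P(\mathcal A)=\mathbb P(U\le1)\le\frac{\mathbb E(2+Z)^4}{(1+d)^4}\le\frac{Cp^4}{(1+d)^4},\qquad \mathbb E(1+U)^{-2}\ge\frac{c}{p^2(1+d)^2}.$$

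Substitution in (7) completes the proof. □

**Proposition 3.** *There are absolute constants $c_1,C>0$ with the following properties.*

*(i) If $2p\le n\le c_1p^3/\ln^2p$, then*

$$R(\hat\Sigma^*_{\hat v},\Sigma)<\min\{R^{\rm St}(\Sigma),R^{\rm ml}\}\qquad\text{for every }\Sigma.$$

*(ii) For all $n\ge2p$, some orthogonally invariant estimator $\hat\Sigma$ satisfies*

$$R(\hat\Sigma,\Sigma)<R^{\rm ml}\quad\text{and}\quad R(\hat\Sigma,\Sigma)\le R^{\rm St}(\Sigma)+\frac{C\ln^2p}{n}\qquad\text{for every }\Sigma.$$

**Proof.** (i) By Lemma 1(c), $Q\ge(c/c_1)\ln^2p$. If $c_1$ is small enough, then $p\ge4$ and $Q$ exceeds any prescribed constant. Outside $\mathcal A$, Lemmas 1(d) and 2 then give

$$n(f+\Delta)\le C\sqrt Q-cQ<0.$$

Hence $\{\hat v\ne1\}\subset\mathcal A$. By (5), Lemma 3 and the Cauchy–Schwarz inequality,

$$n\big[R(\hat\Sigma^*_{\hat v},\Sigma)-R^{\rm St}(\Sigma)\big]\le(\|Y\|_2-cp^{-9})\,\mathbb P(\mathcal A)^{1/2},$$

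$$n\big[R(\hat\Sigma^*_{\hat v},\Sigma)-R^{\rm ml}\big]\le\mathbb EY-\varepsilon\,\mathbb P(\hat v\ne0)-cp^{-9}\,\mathbb P(\hat v=0)\le\|Y\|_2-cp^{-9}.$$

We have $\mathbb P(\mathcal A)>0$, and Proposition 1 gives $\|Y\|_2\le Cp^{-c/\sqrt{c_1}}$. Both bounds are therefore negative when $c_1$ is small enough.

(ii) By Lemma 1, $|R^{\rm St}-R^{\rm ml}|\le Cp^2/n$. For $p\le3$ the estimator of Dey and Srinivasan (1985), whose risk is everywhere below $R^{\rm ml}$, therefore suffices. In view of (i), we may assume that $p\ge4$ and $n>c_1p^3/\ln^2p$.

Put $M_0=C_0\ln^2p$ and $v=\hat v\,\mathbf 1\{Q\ge M_0\}$. If $C_0$ is large, Lemma 2 gives $\{Q\ge M_0\}\subset\mathcal A$. By (5), Lemma 3 and Proposition 1,

$$n\big[R(\hat\Sigma^*_v,\Sigma)-R^{\rm ml}\big]\le\big(Ce^{-c\sqrt{M_0}}-cp^{-9}\big)\mathbb P(\mathcal A)^{1/2}<0,$$

again for large $C_0$.

On $\{Q\ge M_0\}$ we have $n(\mathcal L_v-\mathcal L_1)\le Y$. On the complement, $n(\mathcal L_v-\mathcal L_1)\le n|f|+n|\xi|\le CM_0+Y$. Since $\mathbb EY\le C$, and the correction only lowers the risk, the second inequality follows. □

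## 5. A lower bound for large samples

The exponent 3 in Proposition 3(i) cannot be increased. The next result assumes neither invariance nor smoothness.

**Proposition 4.** *There are absolute constants $c_2,C_2>0$ such that, if $p\ge2$ and $n\ge C_2p^3$, every estimator $\hat\Sigma$ satisfies*

$$\sup_\Sigma\Big[R(\hat\Sigma,\Sigma)-\min\{R^{\rm St}(\Sigma),R^{\rm ml}\}\Big]\ge\frac{c_2}n.$$

**Proof.** See Appendix C. □

The obstruction is a single pair of nearly equal eigenvalues, far from all the others. Stein's estimator gains an amount of order $1/n$ there. The shape of the pair is a two-dimensional parameter, so this gain must be paid for at nearby values. The MLE exceeds the minimax risk by only $O(p^3/n^2)$, which is too little to cover that cost.

Proposition 3(i) does not arise because Stein's estimator already dominates the MLE. The remark at the end of Appendix C shows that it does not do so when $p$ is even and $n\ge Cp^2$.

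## 6. Conclusions

The sacrifice observed by Rajaratnam and Vincenzi (2016a) is unavoidable for every method when $n\ge Cp^3$. It disappears when $2p\le n\le c_1p^3/\ln^2p$. In that range it suffices to choose among Stein's estimator, the MLE and their average by rule (4), and to add a small correction.

Rule (4) has no tuning constant and uses only quantities produced by the isotonizing algorithm. Its discontinuity causes no difficulty, because Stein's identity is never applied to $\hat v$. The correction in Section 4.2 is numerically tiny and serves only to make the dominance exact.

We have not evaluated the constants or treated $p\le n<2p$. We also do not know whether both estimators can be dominated at once when $c_1p^3/\ln^2p<n<C_2p^3$.

## Appendix A. Deterministic properties of Stein's estimator

Let $D(y)=D_k$ on the $k$th gap and $D(y)=0$ outside $[x_p,x_1]$. For complex $z$, put

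$$e_j=\coth\frac{x_j-z}2,\quad m=\sum_je_j,\quad\lambda=\sum_js(x_j-z),\quad\Lambda=\lambda+\int D(y)s(y-z)\,dy.$$

The addition formula

$$\coth(a-b)(\coth a-\coth b)=1-\coth a\coth b\tag{A.1}$$

gives

$$\sum_j(\alpha_j-n)e_j=\sum_{i<j}(1-e_ie_j)=\tfrac12(p^2-m^2+\lambda).$$

This is the hyperbolic form of a familiar identity for Stieltjes transforms. Summation by parts gives $\sum(\alpha_j-\beta_j)e_j=-\frac12\int D(y)s(y-z)\,dy$. Therefore

$$2\sum_jg_je_j=p^2-m^2+\Lambda.\tag{A.2}$$

This holds for $0<\operatorname{Im}z\le\pi$. By (3), it also holds for real $z$ in a free gap or outside $[x_p,x_1]$, and then $\Lambda\ge\lambda\ge0$.

### A.1. Proof of Lemma 1

(a) Let $z=\tau$ be real and lie in the gap or half-line immediately above or below a block $B$. Let $\phi_B$ be the value of $\phi_j$ on $B$, and put $b=e^\tau/\phi_B$.

The sign of $e_j-1$ is that of $x_j-\tau$, so $(\beta_j-l_j/\phi_B)(e_j-1)\le0$. Also, $l_j(e_j-1)=e^\tau(e_j+1)$. Summing and using (A.2), we get

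$$b(m+p)\ge\sum_j\beta_j(e_j-1)\ge n(m-p)+\tfrac12(p^2-m^2).$$

With $y=(m+p)/2$, this reads $by\ge(y-p)(n-y)$.

The range of $y$ is $\mathbb R$ on a gap, $(p,\infty)$ on the lower half-line, and $(-\infty,0)$ on the upper half-line. Below $B$, choose $y=\sqrt{np}$. Then $\beta_j\ge b\ge(\sqrt n-\sqrt p)^2$ for $j\in B$. Above $B$, choose $y=-\sqrt{np}$. Then $\beta_j\le b\le(\sqrt n+\sqrt p)^2$.

Consequently $1/3\le1+\gamma_j\le12$, $A_B\asymp n|B|$, and $l_j/L_B\asymp1/|B|$ for $j\in B$. Moreover,

$$n\Delta\asymp n|\gamma|^2\asymp|g|^2/n.\tag{A.3}$$

(b) In each free gap $k$, choose $\tau_k$ with $m(\tau_k)=0$, and let $V_k=(e_j(\tau_k))_j$. Then $|V_k|^2=p+\lambda(\tau_k)$. By (A.1), $\langle V_k,V_{k'}\rangle=p$ for $k\ne k'$.

Put $W=\sum_k(p^2+\lambda(\tau_k))$. There are fewer than $p$ free gaps, so $|\sum V_k|^2\le W$. By (A.2),

$$W\le2\Big\langle g,\sum V_k\Big\rangle\le2|g|\sqrt W.$$

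Thus $W\le4|g|^2$.

For $j\in B$ and $i\notin B$, we have $s(x_i-x_j)\le s(x_i-\tau_k)$, where $k$ is the free gap adjacent to $B$ on the side of $i$. Averaging over $j\in B$ and summing over blocks uses each term of each $\lambda(\tau_k)$ once. Hence $\Theta\le W$.

(c) For $z=\tau+\mathrm i\pi$, we have $e_j=\tanh((x_j-\tau)/2)$ and $\Lambda\ge-p-K$. Choose $\tau$ with $m=0$. Then (A.2) gives $2\sqrt p\,|g|\ge p^2-p-K$. So either $|g|\ge p^{3/2}/8$ or $K\ge p^2/4$, and in both cases $Q\ge cp^3/n$.

For the upper bound, let a bar denote the average over a block $B$. The contribution of $B$ to $K$ is

$$K_B=\sum_{j\in B}(\alpha_j-\beta_j)(x_j-\bar x).$$

It has three parts.

- Pairs within $B$ contribute $\sum_{i<j}(x_i-x_j)\coth\frac{x_i-x_j}2$. Each term is bounded, since $x_i-x_j=\ln(\beta_i/\beta_j)\le\ln36$.
- The part of $\alpha_j$ due to indices outside $B$ is a decreasing function of $x_j$. Its contribution is nonpositive.
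- On $B$, $\beta_j$ is an increasing function of $x_j$ with slope at most $3n$.

It follows that

$$0\le K_B\le C|B|(|B|-1)-\frac1{3n}\sum_{j\in B}(g_j-\bar g)^2.\tag{A.4}$$

Hence $K\le Cp^2$. By (a), $|g_j|\le3\sqrt{np}$, and so $Q\le Cp^2$.

(d) For $j\in B$ we have $1+\gamma_j=nL_B/(l_jA_B)$. Therefore

$$\frac{\partial_i\gamma_j}{1+\gamma_j}=\Big(\frac{l_i}{L_B}\mathbf 1\{i\in B\}-\delta_{ij}\Big)-\frac{\partial_iA_B}{A_B},\tag{A.5}$$

where

$$\partial_iA_B=\begin{cases}-\rho_i/2,&i\in B,\\ \frac12\sum_{k\in B}s(x_k-x_i),&i\notin B.\end{cases}$$

Substituting in (2) and summing by parts gives

$$\begin{aligned}nf={}&-\sum_kD_k(\gamma_{k+1}-\gamma_k)-2\sum_j(1+\gamma_j)\Big(1-\frac{l_j}{L_{B(j)}}\Big)\\&+\sum_j\frac{(1+\gamma_j)\rho_j}{A_{B(j)}}-n\sum_j\Big[\ln(1+\gamma_j)-\frac{\gamma_j}{1+\gamma_j}\Big].\end{aligned}$$

On a pooled gap, $\gamma_{k+1}-\gamma_k\asymp u_k$. Without their signs, the four terms are thus of order $K$, $N$, $\Theta/n$ and $|g|^2/n$. By (b) and (A.3), $n(|f|+\Delta)\le CQ$.

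Adding $n\Delta$ changes the last bracket into

$$\tfrac32\ln(1+\gamma)-\frac\gamma{1+\gamma}-\ln\Big(1+\frac\gamma2\Big).$$

This function vanishes at $0$ and has derivative $\gamma(\gamma+3)/[2(1+\gamma)^2(2+\gamma)]$. It is therefore at least $c\gamma^2$ on $[-2/3,11]$, which proves $n(f+\Delta)\le C\Theta/n-cQ$. Finally, $\Theta/n\le Cn\Delta$ by (b) and (A.3), so $Q\le Cn(|f|+\Delta)$. □

### A.2. The derivative of Stein's estimator

Let $J$ be the Jacobian matrix of $x\mapsto\gamma$, and for $i<j$ let

$$\mu_{ij}=\frac{l_i\gamma_i-l_j\gamma_j}{l_i-l_j}=n\frac{\phi_i-\phi_j}{l_i-l_j}-1=\gamma_i+\frac{\gamma_i-\gamma_j}{e^{x_i-x_j}-1}.\tag{A.6}$$

**Lemma 4.** *Let $M\ge1$ and $Q(x)\le M$.*

*(a) At ordered points $x'$ with $\|x'-x\|_\infty<n^{-1/2}$, we have $\rho_j\le Cn\sqrt M$ for all $j$. At such points the absolute row and column sums of $J$ are at most $C\sqrt M$.*

*(b) At $x$, we have $\max|\mu_{ij}|\le C\sqrt M$ and $\sum_{i<j}\mu_{ij}^2+\|J\|_F^2\le CM^{3/2}$.*

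**Proof.** Define $\eta>0$ by $\eta^2=\min(1,\sqrt M/n)$, so that $1\le n\eta^2\le\sqrt M$. For real $\tau$, put $d_j=x_j-\tau$ and

$$\Pi(\tau)=\sum_j\frac1{\cosh d_j-\cos\eta}.$$

At $z=\tau+\mathrm i\eta$ we have

$$e_j=\frac{\sinh d_j+\mathrm i\sin\eta}{\cosh d_j-\cos\eta},\qquad |s(y-z)|=\frac2{\cosh(y-\tau)-\cos\eta}.$$

In particular, $\operatorname{Im}m=\Pi\sin\eta$ and $\sum|e_j|^2\le p+2\Pi$.

*Step 1: $\Pi(\tau)\le Cn$ for all $\tau$.* This is clear if $\eta=1$. Otherwise $M=n^2\eta^4$, and (A.2) at the point $x$ gives

$$c\eta^2\Pi^2\le p^2+2\Pi+CK/\eta^2+2|g|\sqrt{p+2\Pi}.$$

Here $K\le M$ and $|g|^2\le nM$. Lemma 1(c) gives $p^2\le Cn\sqrt M=Cn^2\eta^2$. Dividing by $n^2\eta^2$ and writing $X=\Pi/n$, we obtain

$$cX^2\le C+2X+2\sqrt{1+2X}.$$

Thus $X\le C$. Moving each $x_j$ by at most $\eta$ changes $\Pi$ by a bounded factor, so the bound also holds at $x'$.

*Step 2: free gaps.* We work at $x'$ and drop the prime. Let gap $k$ be free, and for $\tau$ in it put

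$$w_j=e_j(\tau)-\operatorname{Re}e_j(\tau+\mathrm i\eta)=\coth\frac{d_j}2\cdot\frac{1-\cos\eta}{\cosh d_j-\cos\eta}.$$

The sum of the $w_j$ runs from $-\infty$ to $+\infty$ across the gap. Choose $\tau$ where it vanishes, so that $m(\tau)=\operatorname{Re}m(\tau+\mathrm i\eta)$.

Subtract the real part of (A.2) at $\tau+\mathrm i\eta$ from (A.2) at $\tau$. Since $D\ge0$ and $s(y-\tau)\ge|s(y-\tau-\mathrm i\eta)|$, we get

$$\lambda(\tau)\le2\Pi+\eta^2\Pi^2+2\sum_j\beta_jw_j.\tag{A.7}$$

Every product $(\beta_j-l_j/\phi_k)w_j$ is nonpositive. Keeping only the one with $j=k+1$, and using $\sum w_j=0$, gives

$$\sum_j\beta_jw_j+\beta_{k+1}\Big(1-\frac{\phi_{k+1}}{\phi_k}\Big)|w_{k+1}|\le\frac{e^\tau}{\phi_k}\sum_j(e^{d_j}-1)w_j.$$

Now $e^\tau/\phi_k\le3n$, and

$$(e^d-1)\coth(d/2)=e^d+1\le2(\cosh d-\cos\eta)+3.$$

The right side of the preceding inequality is therefore at most $Cn\eta^2(p+\Pi)$. With (A.7) and Step 1, this yields

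$$\lambda(\tau)+2\beta_{k+1}\Big(1-\frac{\phi_{k+1}}{\phi_k}\Big)|w_{k+1}|\le Cn\sqrt M.\tag{A.8}$$

Each $\rho_j$ is at most the sum of $\lambda(\tau)$ over the at most two free gaps adjacent to $B(j)$. Hence $\rho_j\le Cn\sqrt M$.

*Step 3: the matrix $J$.* In (A.5) we have $|\partial_iA_B|\le\rho_i/2$ and $\sum_i|\partial_iA_B|=\sum_{i\in B}\rho_i$. Also, $\sum_B|\partial_iA_B|=\rho_i$. Since $A_B\asymp n|B|$ and $l_i/L_B\asymp1/|B|$, all absolute row and column sums of $J$ are at most $C(1+\max_i\rho_i/n)$. This proves (a).

The bracket in (A.5) vanishes when $|B|=1$, and at most $2N$ indices lie in larger blocks. At $x$, Lemma 1(b) therefore gives

$$\|J\|_F^2\le CN+\frac C{n^2}\,\Theta\max_i\rho_i\le CM^{3/2}.$$

*Step 4: the $\mu_{ij}$.* Each $\mu_{ij}$ is a weighted average of the $\mu_{k,k+1}$, so it suffices to bound these. There are three cases.

- On a pooled gap, $\mu_{k,k+1}=-1$.
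- On a free gap with $u_k\le\eta$, we have $|w_{k+1}|\ge c/u_k$. Then (A.8) gives $1-\phi_{k+1}/\phi_k\le C\sqrt M\,u_k$, so $|\mu_{k,k+1}|\le C\sqrt M$.
- If $u_k>\eta\ge n^{-1/2}$, the same bound follows from (A.6) and $|\gamma|\le C\sqrt{M/n}$.

For the sum of squares, (A.6) gives

$$\mu_{ij}^2\le2\gamma_i^2+(\gamma_i^2+\gamma_j^2)\,s(x_i-x_j).$$

Pairs that lie in different blocks, or at distance greater than $\eta$, thus contribute at most

$$C|\gamma|^2\big(p+\max\rho_i+\sup\Pi\big)\le CM^{3/2}.$$

Each remaining pair has $\mu_{ij}=-1$, and there are at most $CN\eta^2\sup\Pi\le CM^{3/2}$ of them. □

### A.3. Proof of Lemma 2

Put $M=\max(Q,1)$, and suppose that at most two gaps are small. At most four indices are adjacent to a small gap; call them exceptional.

Unless $i$ and $j$ are joined by small gaps only, $|x_i-x_j|\ge r|i-j|/3$. For fixed $j$, all such $i$ together contribute at most $C/r^2$ to $\rho_j$. They contribute at most $p+Cr^{-1}\ln p$ to $\sum_i|\coth((x_j-x_i)/2)|$. By Lemma 4(a),

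$$\Theta\le Cp/r^2+4\max\rho_j\le Cn\sqrt M.$$

By Lemma 1(a), a pooled gap has length $\ln(\beta_k/\beta_{k+1})\le4\operatorname{artanh}\sqrt{p/n}\le r$. Thus $N\le2$. By (A.4), $K\le C$, and the within-block sum of squares of $g$ is at most $Cn$.

The average of $g_j$ over a block $B$ equals the average of $\sum_{i\notin B}\coth((x_j-x_i)/2)$. Its absolute value is at most $C(p+r^{-1}\ln p)$, with an additional $C\max\sqrt{\rho_j}$ if $B$ contains exceptional indices. Therefore

$$Q\le C\big(p^3/n+\ln^2p+\sqrt M\big),$$

and the last term can be absorbed. □

## Appendix B. Proof of Proposition 1

Fix $M\ge1$ and $|t|\le c/\sqrt M$, with $c$ small. On $E=\{Q\le M\}$ consider the map

$$l_j\mapsto l'_j=l_j(1+t\gamma_j).$$

By Lemma 4, $|t\gamma_j|\le1/2$ and $|t\mu_{ij}|\le1/2$. Since $l'_i-l'_j=(l_i-l_j)(1+t\mu_{ij})$, the map preserves positivity and order.

It is also injective on $E$. Suppose that $x,\tilde x\in E$ have the same image. Then

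$$\|x-\tilde x\|_\infty\le2|t|\,\|\gamma(x)-\gamma(\tilde x)\|_\infty.$$

The right side is at most $C|t|\sqrt{M/n}<n^{-1/2}$. Lemma 4(a) therefore applies on a convex open set containing both points. It bounds the right side by $C|t|\sqrt M\,\|x-\tilde x\|_\infty$, which forces $x=\tilde x$.

With respect to Haar and Lebesgue measure, $(H,l)$ has density proportional to

$$\prod_jl_j^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)\,\exp\big\{-\tfrac12\operatorname{tr}\big(\Sigma^{-1}H\operatorname{diag}(l)H^t\big)\big\}.$$

The Jacobian matrix of our map is similar to $I+t\tilde J$, where $\tilde J=\operatorname{diag}(\gamma)+J$. Put $a=\operatorname{tr}[\Sigma^{-1}(\hat\Sigma^{\rm St}-\hat\Sigma^{\rm ml})]$. The image of $E$ has probability at most one. The change of variables formula for injective locally Lipschitz maps thus gives $\mathbb E[\mathbf 1_Ee^{\Gamma}]\le1$, where

$$\Gamma=-\frac{nta}2+\frac{n-p-1}2\sum_j\ln(1+t\gamma_j)+\sum_{i<j}\ln(1+t\mu_{ij})+\ln\det(I+t\tilde J).$$

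By Lemma 4(a), the operator norm of $t\tilde J$ is at most $1/2$. Hence

$$\ln\det(I+t\tilde J)\ge t\operatorname{tr}\tilde J-t^2\|\tilde J\|_F^2.$$

Likewise, $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. By (2), the terms linear in $t$ add up to

$$\frac t2\Big[\sum_j(\alpha_j\gamma_j+2\partial_j\gamma_j)-na\Big]=-\frac{nt\xi}2.$$

By (A.3) and Lemma 4(b), the quadratic terms are at most $Ct^2M^{3/2}$ in absolute value. Using both signs of $t$, we conclude that

$$\mathbb E\big[\mathbf 1\{Q\le M\}\,e^{tn|\xi|/2}\big]\le2e^{Ct^2M^{3/2}},\qquad0<t\le c/\sqrt M.$$

Take $t=\theta/\sqrt M$, with $\theta$ small in terms of $\varepsilon$. For $y\ge0$, Markov's inequality gives

$$\mathbb P(Y>y,\ M/2<Q\le M)\le2\exp\big(-c_\varepsilon\sqrt M-c_\varepsilon y/\sqrt M\big).$$

The choice $M=1$ also gives $\mathbb P(Y>y,\ Q\le1)\le Ce^{-cy}$, which is needed only if $M_0\le1$. Integrating in $y$ and summing over those $M=2,4,8,\dots$ with $M\ge M_0$ proves the proposition. □

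## Appendix C. Proof of Proposition 4

We use the Hunt–Stein theorem in the following form (Kiefer, 1957; Bondar and Milnes, 1981). In the invariant problems below, whose groups are solvable, each estimator can be replaced by an equivariant one. The risk of the new estimator at a parameter is at most the supremum of the original risk over the orbit of that parameter. The losses are convex, so randomization can be removed.

### C.1. The bivariate problem

We first show that there are $c_3>0$ and $n_0$ such that, for $p=2$ and $n\ge n_0$, no estimator has risk at most $\min\{R^{\rm St},R^{\rm ml}\}+c_3/n$ everywhere. Suppose otherwise. Then along some sequence $n\to\infty$ there are estimators $\hat\Sigma_n$ for which this holds with remainder $o(1/n)$.

Put $y=nu_1^2/4$. From (2), or from Eqs. (26)–(28) of Rajaratnam and Vincenzi (2016a),

$$nf\longrightarrow f_\infty(y)=\begin{cases}y-4,&y<1,\\1/y,&y>1,\end{cases}\tag{C.1}$$

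locally uniformly away from $y=1$. By Lemma 1, $nf$ is bounded. If $\Sigma$ is a multiple of $I$, then $y$ converges in law to $\chi^2_2$, and so

$$\lim n(R^{\rm St}-R^{\rm ml})\le-3(1-e^{-1/2})+e^{-1/2}<-\tfrac12.$$

Also, $nR^{\rm ml}\to3$.

Now let $\Sigma=I+h/\sqrt n$, and give the symmetric matrices $h$ the squared norm $\frac12\operatorname{tr}h^2$. These experiments converge to $N(h,I_3)$, and $nL$ converges locally uniformly to squared error. The risk bound makes $\sqrt n(\hat\Sigma_n-I)$ tight. By Le Cam's third lemma, a subsequence converges in law under every $h$. These limits are the laws of a single randomized estimator in the normal experiment (van der Vaart, 1998, Theorem 7.10).

By Fatou's lemma, that estimator has risk at most $3$ everywhere and at most $5/2$ on a line through the origin. Apply the Hunt–Stein theorem to translations along the line. The coordinate along the line then contributes risk at least $1$. The other two coordinates form an estimator of a bivariate normal mean with risk at most $2$ everywhere and at most $3/2$ at the origin. This contradicts the admissibility of the usual estimator in two dimensions (Stein, 1956).

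### C.2. Reduction to the bivariate problem

Let $p>2$. Suppose that $\hat\Sigma$ has risk at most $\min\{R^{\rm St},R^{\rm ml}\}+c_2/n$ everywhere. By sufficiency and convexity, we may take it to be a function of $S$.

Partition all matrices after the first $p-2$ coordinates. Let $S_2$ and $\Sigma_2$ be the $2\times2$ Schur complements, so that $S_2\sim W_2(\Sigma_2,n')$ with $n'=n-p+2$. A subscript 2 on a risk refers to this bivariate problem. Put

$$\nu_j=n+p+1-2j,\qquad R_0=\sum_{j\le p-2}\big(\ln\nu_j-\mathbb E\ln\chi^2_{n-j+1}\big).$$

The numbers $\nu_1,\dots,\nu_{p-2},n',n'$ have mean $n$ and differ from $n$ by at most $p$. Hence

$$R^{\rm ml}-R_0-R_2^{\rm ml}=-\sum_{j\le p-2}\ln\frac{\nu_j}n-2\ln\frac{n'}n\le\frac{p^3}{n^2}.\tag{C.2}$$

Let $G_b=\operatorname{diag}(b^{p-2},\dots,b,1,1)$, and let $b\to\infty$. The first $p-2$ gaps of $G_bSG_b$ tend to infinity, so by Lemma 1(a) they are eventually free. The two smallest eigenvalues tend to those of $S_2$. Thus $\alpha_j\to\nu_j$ for $j\le p-2$, and the last two $\alpha_j$ tend to their bivariate values with sample size $n'$. By (2), (A.5) and bounded convergence,

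$$R^{\rm St}(G_b\Sigma G_b)\longrightarrow R_0+R_2^{\rm St}(\Sigma_2).\tag{C.3}$$

The estimators $G_b^{-1}\hat\Sigma(G_bSG_b)G_b^{-1}$ have risks $R(\hat\Sigma,G_b\Sigma G_b)$. Their entries are therefore bounded in $L^1$ under $\Sigma=I$. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge almost everywhere. Convexity, Fatou's lemma, (C.2) and (C.3) show that the limit has risk at most

$$R_0+\min\{R_2^{\rm St}(\Sigma_2),R_2^{\rm ml}\}+\frac{p^3}{n^2}+\frac{c_2}n.\tag{C.4}$$

This bound is invariant under the solvable group of lower triangular matrices with positive diagonal and lower right block $I_2$. It therefore holds for an equivariant estimator. Writing $S=G\operatorname{diag}(I,S_2)G^t$ with $G$ in the group, such an estimator has the form $G\,V(S_2)\,G^t$.

Take $\Sigma=\operatorname{diag}(I,\Sigma_2)$. By Bartlett's decomposition, $G$ is independent of $S_2$, and

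$$\mathbb E\,G^t\Sigma^{-1}G=\operatorname{diag}(\nu_1,\dots,\nu_{p-2},\Sigma_2^{-1}).$$

Let $V_2$ be the lower right block of $V$. We have

$$\det V\le\det V_2\prod_{j\le p-2}V_{jj},\qquad \nu_jV_{jj}-\ln V_{jj}\ge1+\ln\nu_j.$$

The risk is therefore at least $R_0+R_2(V_2,\Sigma_2)$. Comparison with (C.4) gives, for every $\Sigma_2$,

$$R_2(V_2,\Sigma_2)\le\min\{R_2^{\rm St}(\Sigma_2),R_2^{\rm ml}\}+\frac{c_2+p^3/n}{n'}.$$

With $c_2=c_3/2$ and $C_2$ large, this contradicts Section C.1. □

**Remark.** Let $p$ be even. Let $\Sigma$ consist of $p/2$ diagonal blocks proportional to $\operatorname{diag}(1+\theta/\sqrt n,1-\theta/\sqrt n)$, and let the ratios of successive scales tend to infinity. As in (C.3), $R^{\rm St}-R^{\rm ml}$ tends to

$$\sum_{i\le p/2}\big[\mathbb Ef_i+2\ln(n_i/n)\big].$$

Here $f_i$ is the bivariate $f$ with sample size $n_i=n+p+2-4i$, evaluated at a Wishart matrix with $n-2i+2$ degrees of freedom. As $n/p\to\infty$, (C.1) gives $n\mathbb Ef_i\to\mathbb Ef_\infty(\chi_2^2(\theta^2))$ uniformly in $i$. This limit is positive for a large fixed $\theta$, because its positive part is of order $\theta^{-2}$ and its negative part is exponentially small. The sum is then at least $cp/n-p^3/n^2$, which is positive for $n\ge Cp^2$.
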